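# Rigidity and Complexity of Generic, Independent Families of Preferred Repairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Staworko and Chomicki gave four postulates for using priorities to select among the repairs of an inconsistent database. They asked how to strengthen the postulates so as to exclude trivial solutions, and at what computational cost. We give an answer for a relation with functional dependencies and acyclic priorities. We add two postulates that say nothing about what a priority means: genericity, and independence of discarded and conflict-free tuples. Up to reversing all priorities, every family satisfying the six postulates lies between the completion-optimal and the Pareto-optimal repairs on all instances without *duplicates* (certain tuples that can be counted as votes). We determine exactly the sets of dependencies for which this holds on every instance. They include all BCNF schemas. We then prove a dichotomy that ranges over all families satisfying the postulates. If the dependencies are equivalent to a set whose left-hand sides form a chain, some such family answers ground quantifier-free queries in polynomial time. Otherwise, for every such family, computing the consistent answer to a single ground atom is co-NP-hard.

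## 1 Introduction

A database that violates its functional dependencies can be queried through its *repairs*, the maximal consistent subsets. An answer is *consistent* if all repairs return it [ABC99]. For ground quantifier-free queries, consistent answers can be computed in polynomial time [CM05].

Often one of two conflicting tuples is known to be newer or more reliable. Staworko and Chomicki [SC05] record such knowledge in a *priority* $\prec$ and use it to select a set $\mathcal H^\prec(r)$ of *preferred* repairs of an instance $r$. They require:

- **(P1) Non-emptiness.** Some repair is preferred.
- **(P2) Non-discrimination.** Under the empty priority all repairs are preferred.
- **(P3) Monotonicity.** If ${\prec}\subseteq{\prec'}$, then $\mathcal H^{\prec'}(r)\subseteq\mathcal H^\prec(r)$.
- **(P4) Categoricity.** If $\prec$ decides every conflict, exactly one repair is preferred.

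Their two families, and those of [SCM12], make even atomic queries intractable. The postulates themselves do not. As [SC05] observes, they are satisfied by a trivial, tractable family that disregards the priority until it is total. That paper therefore closes by asking for stronger postulates and for their computational consequences. Behind this is a basic question: are the known semantics a few choices among many, with a tractable one still to be found?

We add two postulates, which all the families of [SC05, SCM12] satisfy.

- **(P5) Genericity.** Renaming the values of attributes renames the preferred repairs accordingly.
- **(P6) Independence.** Let $J\in\mathcal H^\prec(r)$ and $t\in r$. If $t\notin J$, or if $t$ conflicts with no tuple of $r$, then $J\setminus\{t\}\in\mathcal H^\prec(r\setminus\{t\})$.

A family is *admissible* if it satisfies P1–P6. None of the postulates says that a preferred repair is optimal in any sense, or even that the better of two tuples should be kept. Nevertheless, we show that they force optimality, with just two exceptions. A family may read all priorities backwards, and on some schemas it may hold a vote.

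**Example 1.1.** Let $Mgr(Dept,Name,Time)$ have the dependency $Dept\to Name$ and the tuples

| Dept | Name | Time |
|---|---|---|
| Sales | Ann | 1 |
| Sales | Ann | 2 |
| Sales | Joe | 3 |

Suppose the priority favors newer tuples. The families of [SC05, SCM12] select Joe. There is also an admissible family that counts supporting tuples first and uses the priority to break ties. It selects Ann. The first two tuples are duplicates in the sense of Definition 2.2.

Our contributions, for one relation and acyclic priorities, are as follows.

- **Rigidity** (Theorem 3.1). On instances without duplicates, every admissible family lies, up to reversal, between the completion-optimal and the Pareto-optimal repairs. Both bounds are attained. For priorities given by scores, such as timestamps, the bounds coincide.
- **Its exact scope** (Theorem 3.11). We characterize the sets of dependencies for which these bounds hold on all instances.
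- **A dichotomy over all admissible families** (Theorem 4.1). Unless P = NP, an admissible family with tractable ground quantifier-free queries exists exactly when the dependencies have, up to equivalence, a chain of left-hand sides. In particular, two keys make every admissible family intractable.

## 2 Basic notions and definitions

We consider one relation $R$ with a finite set $U$ of attributes and a set $F$ of functional dependencies. Each attribute has its own infinite domain of uninterpreted values. Instances are finite sets of tuples.

### 2.1 Inconsistency and repairs

A set $S\subseteq U$ *violates* $X\to Y$ if $X\subseteq S$ and $Y\not\subseteq S$. It is a *conflict set* if it violates a member of $F$, and *closed* otherwise. The set $U$ is closed, and so is any intersection of closed sets. Two sets of dependencies are equivalent if and only if they have the same closed sets.

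Let $\mathrm{ag}(t,t')$ be the set of attributes on which $t$ and $t'$ agree. The tuples *conflict* if $\mathrm{ag}(t,t')$ is a conflict set. A *repair* of $r$ is a maximal subset of $r$ without conflicting tuples.

For $S\ne U$, we write $t[S]$ for a new tuple that agrees with $t$ on $S$ and has fresh values elsewhere. For every tuple $t'$ introduced earlier,

$$\mathrm{ag}(t[S],t')=S\cap\mathrm{ag}(t,t'). \tag{1}$$

#### 2.1.1 Chains and bipartite graphs

The material in this subsection follows [LKW21]. We call $F$ a *chain* if it is equivalent to a set of dependencies whose left-hand sides are linearly ordered by inclusion. Two conflict sets *cross* if their intersection is closed. For example, distinct inclusion-minimal conflict sets cross.

**Lemma 2.1.** *$F$ is a chain if and only if no two conflict sets cross. In that case $F$ is equivalent to dependencies $X_i\to Y_i$, $1\le i\le d$, with $X_1\subseteq Y_1\subseteq X_2\subseteq\dots\subseteq Y_d$.*

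*Proof.* If $S$ violates $X\to Y$ and $T$ violates $X'\to Y'$ with $X\subseteq X'$, then $S\cap T$ violates $X\to Y$. So a chain has no crossing pair.

Conversely, suppose intersections of conflict sets are conflict sets. Put $Y_0=\varnothing$. As long as some conflict set contains $Y_{i-1}$, let $X_i$ be the least such set and let $Y_i$ be its closure. The process stops because $Y_i\supsetneq Y_{i-1}$. Each $X_i\to Y_i$ follows from $F$. Each conflict set $S$ violates $X_i\to Y_i$ for the largest $i$ with $Y_{i-1}\subseteq S$. ∎

A crossing pair $S,T$ lets us regard any bipartite graph as an instance. An edge $uv$, with $u$ on the left, becomes a tuple that has

- a fixed value in each attribute of $S\cap T$,
- a code of $u$ in each attribute of $S\setminus T$,
- a code of $v$ in each attribute of $T\setminus S$,
- a code of $(u,v)$ in each remaining attribute.

Distinct edges have agreement set $S$ if they meet on the left, $T$ if they meet on the right, and $S\cap T$ otherwise. The repairs are thus the maximal matchings.

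#### 2.1.2 Duplicates

**Definition 2.2.** A closed set $C$ is a *module* if it contains a conflict set and, for every conflict set $S\not\supseteq C$, the set $S\cap C$ is a conflict set. A *tally* is a pair $(C,E)$, where $C$ is a module and $E\in U\setminus C$ belongs to every conflict set containing $C$. Two tuples are *duplicates* if, for some tally $(C,E)$, they agree on $C$ and differ on $E$.

In Example 1.1, $(\{Dept,Name\},Time)$ is a tally. A BCNF schema has no tally: every conflict set is a superkey, so only $U$ can be a module.

**Fact 2.3.** *Let $t,t'$ agree on a module $C$. A tuple $x$ that conflicts with $t$ but not with $t'$ agrees with both on $C$. If $(C,E)$ is a tally, $x$ also agrees with $t$ on $E$.*

*Proof.* The set $\mathrm{ag}(x,t)\cap C=\mathrm{ag}(x,t')\cap C$ is an intersection of closed sets. Hence the conflict set $\mathrm{ag}(x,t)$ contains $C$, and in the case of a tally it contains $E$. ∎

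### 2.2 Priorities and preferred repairs

A *priority* on $r$ is an acyclic relation $\prec$ that relates only conflicting tuples. If $x\prec y$, we say that $y$ *dominates* $x$ and also write $y\succ x$. A priority is *total* if it relates all conflicting pairs. It is *score-based* if the tuples can be given numerical scores so that, of two conflicting tuples, one dominates the other exactly when its score is higher. Subinstances carry the restricted priority.

A *family* $\mathcal H$ assigns a set $\mathcal H^\prec(r)$ of repairs to every instance $r$ and priority $\prec$ on it. It need only be defined for the given $F$, and need not be computable. Its *mirror* is the family $(r,\prec)\mapsto\mathcal H^\succ(r)$, which satisfies the same postulates.

In P5, a renaming permutes the domain of each attribute and carries the priority along. Any bijection between instances that preserves agreement sets and the priority is induced by a renaming. We call it an *isomorphism*.

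We recall two families from [SCM12]. A repair $J$ is *Pareto-optimal* if no $y\in r\setminus J$ dominates all the tuples of $J$ with which it conflicts. These repairs form $\mathrm{PRep}^\prec(r)$.

For a total priority, Pareto optimality says that a tuple belongs to $J$ exactly when no tuple of $J$ dominates it. By acyclicity there is exactly one such set, the *greedy repair*. It is obtained by scanning the tuples from the top down and keeping those that conflict with no tuple already kept. The greedy repairs of the total extensions of $\prec$ are called *completion-optimal* and form $\mathrm{CRep}^\prec(r)\subseteq\mathrm{PRep}^\prec(r)$.

**Proposition 2.4.** *$\mathrm{CRep}$ and $\mathrm{PRep}$ are admissible.*

*Proof.* P1, P3, P4 and P5 follow from the definitions and the preceding remarks. For P2, any repair is the greedy repair of an order that puts its tuples on top.

For P6, each tuple outside a Pareto-optimal $J$ conflicts with a tuple of $J$ that it does not dominate. The deletions allowed in P6 never remove this witness. This proves P6 for $\mathrm{PRep}$. Applying it to a total extension proves P6 for $\mathrm{CRep}$. ∎

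The l-repairs and g-repairs of [SC05] are admissible too, although we do not use this. They satisfy P1–P4 [SC05] and are clearly generic. For P6, the choice sequence of an l-repair remains valid when $t$ is omitted. A repair of $r\setminus\{t\}$ that improves on $J\setminus\{t\}$ in the global order extends to a repair of $r$ that improves on $J$.

### 2.3 Consistent query answers

For a fixed closed query $\varphi$, let

$$D^{\mathcal H}_{F,\varphi}=\{(r,\prec)\mid J\models\varphi\text{ for all }J\in\mathcal H^\prec(r)\}.$$

All complexity statements concern this set, with $F$, $\mathcal H$ and $\varphi$ fixed.

## 3 Semantic properties

A family is *upright* if, on every instance consisting of two tuples of which one dominates the other, it selects only the dominating one.

**Theorem 3.1 (Rigidity).** *Let $\mathcal H$ be an admissible family for $F$. Then $\mathcal H$ or its mirror is upright. If $\mathcal H$ is upright, then for every instance $r$ without duplicates and every priority $\prec$,*

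$$\mathrm{CRep}^\prec(r)\subseteq\mathcal H^\prec(r)\subseteq\mathrm{PRep}^\prec(r).$$

We first treat bipartite graphs, where a parity argument shows that one tuple must sometimes displace two. We then extend this to larger sets of displaced tuples.

The lemmas of this section use only P4–P6. When the priority on $r$ is total, $f(r)$ denotes the unique preferred repair. By P6, deleting a tuple outside $f(r)$ does not change $f(r)$.

**Lemma 3.2 (Locality).** *Let $J\in\mathcal H^\prec(r)$ and $s\subseteq r$. If no tuple of $J\setminus s$ conflicts with a tuple of $s$, then $J\cap s\in\mathcal H^\prec(s)$.*

*Proof.* Use P6 to delete the tuples outside $J\cup s$. The tuples of $J\setminus s$ are now conflict-free, so P6 lets us delete them too. ∎

### 3.1 Bipartite graphs

Fix a crossing pair $S,T$ and regard bipartite graphs as instances. Graph isomorphisms that preserve the two sides and the priority are isomorphisms of instances.

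**Lemma 3.3.** *For some total priority on the path with three edges, $f$ selects the middle edge.*

*Proof.* Suppose not. Consider the square with edges

$$e=uv,\qquad p=uv',\qquad q=u'v',\qquad p'=u'v,$$

where $u,u'$ are on the left. Its repairs are $\{e,q\}$ and $\{p,p'\}$. We use eight total priorities on it, described by three parameters:

- $\lambda=\mathrm{hi}$ if $q$ dominates both $p$ and $p'$, and $\lambda=\mathrm{lo}$ if both dominate $q$;
- $\alpha=+$ if $p\succ e$, and $\alpha=-$ otherwise;
- $\beta=+$ if $p'\succ e$, and $\beta=-$ otherwise.

Let $g_\lambda(\alpha,\beta)$ be $1$ if $f$ selects $\{p,p'\}$, and $0$ otherwise.

Exchanging $u$ with $u'$ swaps the two repairs, and so does exchanging $v$ with $v'$. Doing both preserves them. Genericity gives

$$\begin{aligned}
g_{\rm hi}(-,-)+g_{\rm lo}(+,+)&=1 &&(u\leftrightarrow u'),\\
g_{\rm hi}(-,+)+g_{\rm lo}(+,-)&=1 &&(u\leftrightarrow u'),\\
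g_{\rm hi}(+,-)+g_{\rm lo}(-,+)&=1 &&(v\leftrightarrow v'),\\
g_{\rm hi}(+,+)&=g_{\rm lo}(-,-) &&(\text{both}).
\end{aligned}$$

The eight values therefore have an odd sum. Fix $\lambda$ such that $g_\lambda$ takes the value $1$ an odd number of times. Then $g_\lambda$ depends on both of its arguments.

Let $\Theta$ consist of two squares sharing the edge $e=uv$. Square $i$, for $i=1,2$, has the further edges $p_i=uv_i$, $q_i=u_iv_i$ and $p_i'=u_iv$. The maximal matchings of $\Theta$ are

$$M_0=\{e,q_1,q_2\},\qquad M_1=\{p_1,p_1',q_2\},\qquad M_2=\{p_2,p_2',q_1\},$$

together with $\{p_1,p_2'\}$ and $\{p_2,p_1'\}$. If $f(\Theta)=\{p_1,p_2'\}$, then by locality $f$ selects the middle edge of the path $q_1,p_1,p_2$, contrary to our assumption. The matching $\{p_2,p_1'\}$ is excluded in the same way.

We give $\Theta$ total priorities in which both $q_i$ are of kind $\lambda$. Any linear orders on the three edges at $u$ and the three edges at $v$ then yield an acyclic relation, since no cycle passes through a $q_i$ and the two triples share only $e$.

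Suppose square 1 has $g_\lambda$-value $1$ and square 2 has value $0$. Locality applied to square 1 excludes $M_0$, and applied to square 2 it excludes $M_2$. So $f(\Theta)=M_1$, and hence $f(\Theta\setminus\{e\})=M_1$.

The priority on the hexagon $\Theta\setminus\{e\}$ is given by two signs: $\sigma$ compares $p_1$ with $p_2$, and $\tau$ compares $p_1'$ with $p_2'$. Since $g_\lambda$ depends on $\alpha$, we can give the squares the values $1$ and $0$ using opposite $\alpha$ and equal $\beta$. Then $e$ lies between $p_1$ and $p_2$, which forces some value $\sigma=\sigma_0$. The edges $p_1',p_2'$ lie on the same side of $e$, so $\tau$ can be chosen freely. Thus $M_1$ is selected in the hexagon for $(\sigma_0,\tau)$ with either $\tau$.

Since $g_\lambda$ also depends on $\beta$, there is likewise a $\tau_0$ such that $M_1$ is selected for $(\sigma,\tau_0)$ with either $\sigma$. So both $(\sigma_0,-\tau_0)$ and $(-\sigma_0,\tau_0)$ select $M_1$. But exchanging the indices 1 and 2 is an isomorphism between these two prioritized hexagons, and it maps $M_1$ to $M_2$. This contradicts P4 and P5. ∎

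For conflicting tuples related by the priority, say that $t$ *beats* $t'$ if $f(\{t,t'\})=\{t\}$. By genericity, whether the dominating tuple wins depends only on $\mathrm{ag}(t,t')$. Call a conflict set *positive* if it does, and *negative* otherwise.

**Lemma 3.4.** *Crossing sets $S,T$ have the same sign. If both are positive, then every preferred repair of a bipartite graph is Pareto-optimal, under any priority.*

*Proof.* In the path given by Lemma 3.3, the middle edge beats both ends, by P6. This condition determines the priority on the path. So $f$ selects the middle edge of any three-edge path in which it beats both ends. An edge outside a maximal matching meets one or two of its edges. Locality therefore gives:

(†) No edge outside a preferred repair $J$ beats all the edges of $J$ that it meets.

This proves the second assertion.

For the first, suppose by symmetry that $S$ is positive and $T$ negative. The dominating edge then wins at left vertices and loses at right vertices. Take the square above, with $e$ and $q$ dominating $p$ and $p'$. Note that $q$ beats $p'$ and $p$ beats $q$.

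Attach a pendant edge $z$ at $u$, with $e\succ z\succ p$. The maximal matchings other than $\{e,q\}$ are $\{p,p'\}$, $\{z,q\}$ and $\{z,p'\}$. They violate (†) because of $z$, $e$ and $q$, respectively. Deleting $z$, we find that $f$ selects $\{e,q\}$ in the square.

Now attach $z$ at $v$ instead, with $e\succ z\succ p'$. The maximal matchings other than $\{p,p'\}$ are $\{e,q\}$, $\{z,p\}$ and $\{z,q\}$. They violate (†) because of $z$, $p'$ and $p$, respectively. So $f$ selects $\{p,p'\}$ in the same square, a contradiction. ∎

### 3.2 Stars

Let $T_1,\dots,T_k$ be the minimal conflict sets. They cross pairwise, so they have the same sign. Passing to the mirror if necessary, we assume in Sections 3.2 and 3.3 that they are positive.

**Definition 3.5.** A *star* is a pair $(y,B)$, where $B$ is a finite consistent set of tuples, called *leaves*, all conflicting with $y$. It is *good* if $f(B\cup\{y\})=\{y\}$ when $y$ dominates all leaves, and *bad* otherwise.

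By P6, removing leaves from a good star leaves it good.

A tuple $y\in r\setminus J$ *blocks* a repair $J$ if it dominates all the tuples of $J$ with which it conflicts, and forms a good star with them. By locality, **a preferred repair is never blocked**. Our goal is to show that every star without duplicates among its leaves is good.

**Lemma 3.6.** *For every $I\subseteq\{1,\dots,k\}$, the star $\Sigma_I=(y,\{y[T_i]\mid i\in I\})$ is good.*

*Proof.* We use induction on $|I|$. The case $|I|\le1$ follows from positivity. For $|I|=2$ the star is isomorphic to a three-edge path, and Lemma 3.4 applies. So assume, after renumbering, that $1,2,3\in I$.

Take a cycle $x_0,x_1,\dots,x_8,x_0$ and label its edges $T_1,T_2,T_3,T_1,\dots,T_3$ in this order. We turn its vertices into tuples. For each attribute $A$, remove the edges whose labels omit $A$, and give each remaining component its own $A$-value.

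The longer arc between two vertices carries all three labels. Hence their agreement set is the intersection of the labels on the shorter arc. For non-consecutive vertices this is a proper subset of a minimal conflict set, so it and all its subsets are closed.

Put $y=x_0$ and add $b_i=y[T_i]$ for $i\in I\setminus\{3\}$. By (1), the only conflicts are the edges of the cycle, the pairs $\{y,b_i\}$, and $\{x_1,b_1\}$. Let $B$ consist of $x_8$ and the $b_i$. Then $(y,B)$ is isomorphic to $\Sigma_I$.

Orient the conflicts by the order $x_0\succ x_1\succ\dots\succ x_8$, with the $b_i$ at the bottom, and let $J$ be the preferred repair. For $1\le j\le7$ we have

$$x_j\in J\iff x_{j-1}\notin J.$$

Indeed, if both were missing, $x_j$ would block $J$. The tuples it dominates form a star isomorphic to $\Sigma_{\{1,2\}}$ if $j=1$, and to some $\Sigma_{\{i\}}$ otherwise.

If $y\notin J$, then $x_1,x_7\in J$, so $b_1,x_8\notin J$. The tuples of $J$ conflicting with $y$ then lie in $\{x_1\}\cup\{b_i\mid i\in I\setminus\{1,3\}\}$. With $y$, this set forms a copy of $\Sigma_{I\setminus\{3\}}$, so $y$ blocks $J$.

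Hence $y\in J$ and $x_1,x_7\notin J$. Locality applied to $B\cup\{y\}$ shows that $(y,B)$ is good. ∎

Let $(y,B)$ be a star and let $w\notin B$ conflict with $y$. Write $B_w$ for the set of leaves that conflict with $w$. *Exchanging $w$ into $B$* produces the star $(y,B')$ with $B'=(B\setminus B_w)\cup\{w\}$.

**Lemma 3.7 (Exchange).**

1. *If $(w,B_w)$ and $(y,B')$ are good, so is $(y,B)$.*
2. *If $B$ has no duplicates and $B_w\neq\varnothing$, then $B'$ has no duplicates.*

*Proof.* (1) In $B\cup\{y,w\}$, let $y$ dominate all other tuples and let $w$ dominate $B_w$. A repair other than $\{y\}$ is either $B'$, which $y$ blocks, or $B$, which $w$ blocks. So $f$ selects $\{y\}$. Now delete $w$.

(2) Suppose $w$ and $c\in B\setminus B_w$ are duplicates by a tally $(C,E)$, and take $b\in B_w$. By Fact 2.3, $b$ agrees with $w$ on $C$ and on $E$. Then $b$ and $c$ are duplicates. ∎

A star $(y,B)$ is *flat* if there is a minimal conflict set $T$ with $\mathrm{ag}(y,b)=T$ for all $b\in B$. The *groups* of an arbitrary star are the sets $B^i=\{b\in B\mid T_i\subseteq\mathrm{ag}(y,b)\}$.

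**Lemma 3.8.** *If the flat stars $(y[T_i],B^i)$ are all good, then $(y,B)$ is good. In particular, every star with one leaf is good, that is, $\mathcal H$ is upright.*

*Proof.* By (1), the tuple $w_i=y[T_i]$ conflicts with $y$, with exactly the leaves in $B^i$, and with no other $w_j$. The groups cover $B$. So exchanging $w_1,\dots,w_k$ in turn transforms $(y,B)$ into $\Sigma_{\{1,\dots,k\}}$, which is good. Step $i$ removes a subset of $B^i$, so Lemma 3.7(1) applies to each step, from the last to the first.

Flat stars with at most one leaf are good by positivity, which gives the last assertion. ∎

### 3.3 Proof of the rigidity theorem

**Proposition 3.9.** *Every star without duplicates among its leaves is good.*

*Proof.* We use induction on $|U|$, for all sets of dependencies and all upright families satisfying P4–P6. If there are no conflict sets, as when $U=\varnothing$, there is nothing to prove.

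Suppose the statement fails. By Lemma 3.8 there is a bad flat star $(y,B)$ with no duplicates in $B$. Choose one that minimizes $n=|B|$, and then the sum of $|\mathrm{ag}(c,c')|$ over pairs of leaves. We have $n\ge2$. By minimality and Lemma 3.8:

(∗) A star is good if each of its groups has fewer than $n$ tuples and no duplicates.

Let $T$ be the common agreement set of $y$ with the leaves. Fix distinct $b,b'\in B$ and put $G=\mathrm{ag}(b,b')$. This set is closed and properly contains $T$.

**Claim.** *$G$ is a module.*

*Proof of the claim.* Otherwise there is a conflict set $S\not\supseteq G$ such that $S\cap G$ is closed. Let $w=b[S]$, and let $B_w$ be the set of leaves conflicting with $w$. It contains $b$ but not $b'$, so $(w,B_w)$ is good by (∗). Also, $\mathrm{ag}(w,y)=S\cap T$.

*Case 1: $T\subseteq S$.* Exchanging $w$ into $B$ gives a flat star, whose leaves have no duplicates by Lemma 3.7(2). If $|B_w|\ge2$, it has fewer leaves. If $B_w=\{b\}$, it has a smaller sum of agreements, by (1) and $S\cap G\subsetneq G$. In either case it is good. Lemma 3.7(1) then makes $(y,B)$ good, a contradiction.

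*Case 2: $T\not\subseteq S$.* Now $S\cap T$ is closed, because $T$ is minimal. Let $m$ agree with $y$ on $S$, agree with $w$ on $T$, and be fresh elsewhere. Since $\mathrm{ag}(w,y)=S\cap T$, this is well defined, and

$$\mathrm{ag}(m,y)=S,\qquad \mathrm{ag}(m,w)=T,\qquad \mathrm{ag}(m,c)=S\cap T\quad(c\in B).$$

In $r_0=B\cup\{y,m,w\}$, the conflicts join $y$ to $B$, $y$ to $m$, $m$ to $w$, and $w$ to $B_w$. Orient them by the order $y\succ m\succ w$, with $B$ at the bottom. We compute $f(r_0)$ in two ways.

First add $z=y[S]$, which conflicts only with $y$ and $m$, and set $y\succ z\succ m$. Let $J$ be the preferred repair. Then $m\notin J$, or else $z$ blocks $J$. So $w\in J$, or else $w$ blocks $J$. The tuples of $J$ that conflict with $y$ therefore lie in $(B\setminus B_w)\cup\{z\}$. With $y$, this set forms a star each of whose groups is contained in $B\setminus B_w$ or in $\{z\}$. This star is good by (∗), so $y\in J$. Deleting $z$ gives $y\in f(r_0)$.

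Next add instead $z'=y[T]$, which conflicts exactly with $y$ and the tuples of $B$, and let it dominate all of them. Let $J$ be the preferred repair. Then $y\notin J$, or else $z'$ blocks $J$ with the single leaf $y$. So $m\in J$, or else $m$ blocks $J$. Hence $w\notin J$. Locality now applies to $B\cup\{z'\}$. The star $(z',B)$ is isomorphic to $(y,B)$ and so is bad, which gives $z'\notin J$. Deleting $z'$ gives $f(r_0)=J$, and so $y\notin f(r_0)$.

This contradiction proves the claim.

Let $K$ be the set of all possible tuples that agree with $b$ on $G$. It has three properties.

*(a) Every $w\in K$ conflicts with $y$ and with no tuple of $B\setminus K$.* The first part holds because $\mathrm{ag}(w,y)\cap G=T$ is not closed. The second follows from Fact 2.3.

*(b) The conflict graph on $K$ is connected.* Let $E\notin G$. The tuples $b,b'$ differ on $E$ and are not duplicates, so $(G,E)$ is not a tally. Hence some conflict set $S_E\supseteq G$ omits $E$. If $t,t'\in K$ differ only on $E$, then $t[S_E]\in K$ conflicts with both. Any two tuples of $K$ are linked by a sequence of such single-attribute changes.

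*(c) Every star inside $K$ without duplicates among its leaves is good.* Erase the attributes of $G$ from the tuples of $K$ and from the dependencies. This gives dependencies $F'$ over fewer attributes, and $S\subseteq U\setminus G$ is a conflict set of $F'$ exactly when $S\cup G$ is one of $F$. The restriction of $\mathcal H$ to finite subsets of $K$ is an upright family for $F'$ satisfying P4–P6.

To apply the induction hypothesis, it suffices to show that every tally $(C,E)$ of $F'$ gives a tally $(C\cup G,E)$ of $F$. The set $C\cup G$ is closed and contains $T$. For conflict sets containing $G$, the required conditions are those of the tally $(C,E)$. For a conflict set $S\not\supseteq G$, the claim says that $S\cap G$ is not closed, so neither is $S\cap(C\cup G)$. This proves (c).

Since $b'\in K$, property (b) gives a shortest path $b=w_0,w_1,\dots,w_\ell$ in $K$ that ends at a tuple conflicting with a member of $B\setminus\{b\}$. Here $\ell\ge1$, and by minimality no $w_j$ belongs to $B\setminus\{b\}$.

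Exchange $w_1,\dots,w_\ell$ into the star in turn, as (a) allows. Each step but the last replaces just $w_{j-1}$ by $w_j$. The last replaces at least two leaves by one. By Lemma 3.7(2), no duplicates arise, so the final star is good by (∗). At every step the removed leaves lie in $K$ by (a), and so form a good star with $w_j$ by (c). Applying Lemma 3.7(1) backwards shows that $(y,B)$ is good, a contradiction. ∎

*Proof of Theorem 3.1.* By Lemmas 3.4 and 3.8, $\mathcal H$ or its mirror is upright. Let $\mathcal H$ be upright and let $r$ have no duplicates. By Proposition 3.9, every repair that is not Pareto-optimal is blocked. So $\mathcal H^\prec(r)\subseteq\mathrm{PRep}^\prec(r)$. In particular, $\mathcal H$ selects the greedy repair under every total priority on $r$. Now P3 gives $\mathrm{CRep}^\prec(r)\subseteq\mathcal H^\prec(r)$. ∎

**Corollary 3.10.** *All upright admissible families coincide on instances without duplicates when the priority is score-based.*

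*Proof.* It is known that $\mathrm{CRep}$ and $\mathrm{PRep}$ coincide for such priorities [Bo16, LK17]. Indeed, a Pareto-optimal repair $J$ is the greedy repair of an order that sorts by score and breaks ties in favor of $J$. ∎

### 3.4 Voting

Call $F$ *rigid* if every admissible family for $F$, or its mirror, lies between $\mathrm{CRep}$ and $\mathrm{PRep}$ on all instances.

**Theorem 3.11.** *$F$ is rigid if and only if it has no tally. In particular, every BCNF schema is rigid.*

*Proof.* Without a tally there are no duplicates, and Theorem 3.1 applies.

Conversely, let $(C,E)$ be a tally. The *weight* of $t\in r$ is the number of distinct $E$-values among the tuples of $r$ that agree with $t$ on $C$. Obtain $\prec^*$ from $\prec$ by reversing each pair in which the dominating tuple has strictly smaller weight. A cycle of $\prec^*$ would have constant weight and so be a cycle of $\prec$. Thus $\prec^*$ is a priority. Define

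$$\mathcal V^\prec(r)=\mathrm{PRep}^{\prec^*}(r).$$

The weights are generic and do not depend on $\prec$, so $\mathcal V$ inherits P1–P5 from $\mathrm{PRep}$. To verify P6, let $J\in\mathcal V^\prec(r)$.

Suppose we delete $t\notin J$. It conflicts with some $x\in J$. If $t$ agrees on $C$ with some $t'\in J$, then by Fact 2.3 the tuple $x$ agrees with $t$ on $C$ and on $E$. So the weights of tuples in $J$ do not change. No other weight increases. Hence no tuple outside $J$ comes to dominate a further tuple of $J$, and $J$ remains preferred.

Suppose we delete a conflict-free tuple $t$. Only the tuples that agree with $t$ on $C$ can change weight. They all have the same weight, and by Fact 2.3 they conflict only with each other. So $\prec^*$ is unchanged and $J\setminus\{t\}$ is preferred.

Thus $\mathcal V$ is admissible. In an instance of two conflicting tuples both weights are 1, so the mirror of $\mathcal V$ selects the dominated tuple, which is not Pareto-optimal.

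Finally, take a conflict set $T\subseteq C$ and tuples $b$, $b'=b[C]$ and $y=b[T]$, with $y$ dominating $b$ and $b'$. Their weights are 2, 2 and 1. So $\mathcal V$ selects $\{b,b'\}$, which is not Pareto-optimal. ∎

### 3.5 Conflict hypergraphs

Denial constraints create conflicts among more than two tuples, and [SC05] notes that the meaning of a priority is then unclear. For semantics that depend only on the conflict hypergraph, the postulates determine the meaning of a total priority.

Consider families defined on all finite hypergraphs with edges of size at least two. Repairs are maximal independent sets. As in [SCM12], a priority is an acyclic relation between vertices that share an edge, and it is total if it relates all such pairs. Deleting a vertex deletes the edges containing it. We read P5 as invariance under isomorphisms of prioritized hypergraphs. The greedy repair is obtained by scanning from the top down and keeping each vertex that completes no edge.

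**Theorem 3.12.** *Every admissible family on hypergraphs, or its mirror, selects the greedy repair under every total priority. That family therefore contains all completion-optimal repairs.*

*Proof.* Pass to the mirror if necessary, so that the dominating vertex wins on a single two-element edge. For each $k\ge2$, the family induces an upright admissible family for the schema with $k$ attributes, each of them a key. By Lemma 3.6, $f$ selects the center of every star graph whose center dominates its leaves.

Let $J$ be selected under a total priority, and let $y\notin J$. It suffices to show that $y$ is the lowest vertex of some edge contained in $J\cup\{y\}$. Induction along the scanning order then identifies $J$ with the greedy repair.

Suppose not. By P6, assume that the vertex set is $J\cup\{y\}$. Every edge now contains $y$. Let $B\subseteq J$ be the non-empty set of lowest vertices of edges. Add a vertex $m$, with edges $\{m,y\}$ and $\{m,b\}$ for $b\in B$, and put $y\succ m\succ b$. This creates no cycle, since $y$ already dominates every $b\in B$. Let $J'$ be the selected repair.

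If $m\in J'$, then $J'$ misses $B\cup\{y\}$, so $\{m,y\}$ is the only edge inside $J'\cup\{y\}$. By P6, $m$ beats $y$, a contradiction.

If $m\notin J'$, then $J'=J$ by P6. Deleting $y$ and then the isolated vertices shows that $f$ selects the leaves of the star $(m,B)$, again a contradiction.

The last assertion follows from P3. ∎

## 4 Computational properties

The following dichotomy holds for all sets of dependencies, with or without tallies.

**Theorem 4.1.** *Let $F$ be a set of functional dependencies.*

1. *If $F$ is a chain, then $D^{\mathrm{CRep}}_{F,\varphi}$ is in PTIME for every ground quantifier-free query $\varphi$.*
2. *If $F$ is not a chain, then $D^{\mathcal H}_{F,R(t)}$ is co-NP-hard for every family $\mathcal H$ satisfying P1, P4, P5 and P6 and every tuple $t$. This holds even for score-based priorities with seven scores.*

### 4.1 Chains

*Proof of Theorem 4.1(1).* Take the dependencies $X_i\to Y_i$ of Lemma 2.1. The total extensions of $\prec$ are induced by the linear orders of $r$ that extend $\prec$. Given such an order and $t\in r$, let $t^i$ be the highest tuple of $r$ that agrees with $t$ on $X_i$. We claim that the greedy repair is

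$$J=\{t\in r\mid t\text{ agrees with }t^i\text{ on }Y_i\text{ for all }i\}. \tag{2}$$

The set $J$ is consistent, because tuples that agree on $X_i$ have the same $t^i$.

Let $t\notin J$, let $i$ be the first index at which it fails the condition, and put $x=t^i$. Then $x$ conflicts with $t$ and is higher. For $j<i$, the tuples $x$ and $t$ agree on $X_i\supseteq Y_j$, so $x$ satisfies condition $j$ because $t$ does. For $j\ge i$ we have $x^j=x$. Thus $x\in J$. Every tuple outside $J$ is therefore dominated by one in $J$, which proves (2).

Suppose $\varphi$ mentions $h$ tuples of $r$. For each such tuple $t$ and each $i$, choose a candidate for $t^i$ among the tuples that agree with $t$ on $X_i$. There are at most $|r|^{hd}$ choices. A choice is realized by a linear extension of $\prec$ exactly when $\prec$ stays acyclic after each candidate is placed above all other tuples with its $X_i$-value. For each realizable choice, (2) determines the truth value of $\varphi$. ∎

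### 4.2 All other sets of dependencies

Let $F$ not be a chain, and let $\mathcal H$ satisfy P1 and P4–P6. Fix a crossing pair and regard bipartite graphs as instances. By Lemma 3.4 the two sets have the same sign. We assume they are positive; otherwise we use the mirror and negate the scores in the reduction. Then all preferred repairs of bipartite graphs are Pareto-optimal.

Under a score-based priority, a matching $J$ is a Pareto-optimal repair exactly when

(‡) every edge outside $J$ meets an edge of $J$ with at least the same score.

**Lemma 4.2.** *On a bipartite graph $r$ with a score-based priority, $\mathcal H^\prec(r)=\mathrm{PRep}^\prec(r)$.*

*Proof.* Let $J$ be Pareto-optimal. At each endpoint $v$ of each $x\in J$, attach a pendant edge $z_v$. Let $x$ dominate $z_v$, and let $z_v$ dominate the other edges at $v$ whose score is at most that of $x$. The resulting relation is acyclic: give $z_v$ the score of $x$, and within each score put the edges of $J$ first, the pendant edges second, and the rest last.

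Let $J'$ be a Pareto-optimal repair of the enlarged graph. Suppose $J\not\subseteq J'$, and choose $x\in J\setminus J'$ of highest score. Suppose some $e\in J'$ other than $z_v$ meets $x$ at a vertex $v$. Then $e$ is an original edge outside $J$.

If $e$ has a higher score than $x$, then by (‡) it meets an edge of $J$ of higher score than $x$. That edge lies in $J'$, which is impossible. Otherwise $z_v$ dominates $e$, the only edge of $J'$ it meets, which contradicts Pareto optimality.

So $x$ meets only pendant edges of $J'$. It dominates them, which again contradicts Pareto optimality. Hence $J\subseteq J'$, and $J'=J$ because $J$ is maximal in the enlarged graph.

By P1, $J$ is preferred in the enlarged graph. By P6, it is preferred in $r$. ∎

*Proof of Theorem 4.1(2).* We reduce from the complement of 3SAT. Given a formula $\psi$, build a graph with layers $V_0,\dots,V_7$:

| Layer | Vertices | Neighbors in the previous layer |
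|---|---|---|
| $V_0$ | the clauses | none |
| $V_1$ | the occurrences of literals | the clause of the occurrence |
| $V_2$ | a copy of each occurrence | that occurrence |
| $V_3$ | the two literals of each variable | the copies of the literal's occurrences |
| $V_4$ | the variables | the two literals of the variable |
| $V_5$ | one vertex $\rho_5$ | all variables |
| $V_6$ | one vertex $\rho_6$ | $\rho_5$ |
| $V_7$ | one vertex $\rho_7$ | $\rho_6$ |

The even layers form the left side. Edges between $V_{i-1}$ and $V_i$ have score $-i$. We choose the encoding so that the edge $\rho_6\rho_7$ is the tuple $t$. The construction takes polynomial time.

Let $J$ satisfy (‡). Call $v\in V_i$ *taken* if $J$ matches it to a vertex of $V_{i-1}$. By (‡), each clause has exactly one taken occurrence. Conversely, every selection of one occurrence per clause arises in this way: extend the selected edges greedily, in order of decreasing score.

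For $i\ge2$, a vertex $v\in V_i$ is taken if and only if one of its neighbors $u\in V_{i-1}$ is not taken. One direction holds because $J$ is a matching. For the other, let $u$ not be taken. The edge $uv$ is the only edge from $u$ to $V_i$, so by (‡) either it or another edge of score $-i$ at $v$ belongs to $J$.

Applying this rule layer by layer, we obtain:

- a copy is taken exactly when its occurrence is not selected;
- a literal is taken exactly when one of its occurrences is selected;
- a variable is taken unless both of its literals are selected;
- $\rho_5$ is taken exactly when two complementary literals are selected;
- $\rho_7$ is taken exactly when $\rho_5$ is.

So $t\in J$ if and only if the selection contains complementary literals. By Lemma 4.2, $t$ belongs to every preferred repair if and only if $\psi$ is unsatisfiable. ∎

**Corollary 4.3.** *Assume P ≠ NP. Then $F$ has an admissible family with polynomial-time consistent answers to all ground quantifier-free queries if and only if $F$ is a chain. For a BCNF schema, this holds if and only if it has just one minimal key.*

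*Proof.* Combine Theorem 4.1 with Proposition 2.4. A BCNF schema with one minimal key is a chain, and two distinct minimal keys of a BCNF schema cross. ∎

### 4.3 The role of each postulate

Unless P = NP, none of the four postulates in Theorem 4.1(2) can be omitted. Each family below satisfies the other three. Each has polynomial-time consistent answers to ground quantifier-free queries, using [CM05] where all repairs are returned.

- *Without P1:* return the greedy repair if the priority is total, and nothing otherwise.
- *Without P4:* return all repairs.
- *Without P5:* return all repairs if the priority is empty, and otherwise the greedy repair for the lexicographic order of tuples.
- *Without P6:* return the greedy repair if the priority is total, and all repairs otherwise. This is the trivial family of [SC05].

## 5 Related work

The closest work is [SCM12], which develops the framework of [SC05]. It shows that the completion-optimal repairs form the least non-empty, monotone family of globally optimal repairs. It also exhibits one set of dependencies for which every non-empty, monotone family of Pareto-optimal repairs is co-NP-hard, and proves tractability of its three families for one dependency and ground quantifier-free queries. Its results about arbitrary families assume optimality. Theorem 3.1 derives optimality from postulates that do not mention it, and Theorem 4.1 covers every set of functional dependencies.

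Other classifications fix a semantics and vary the dependencies. Examples are globally optimal repair checking [FKK15] and uniqueness of the Pareto-optimal repair [KLP17]. Left-hand-side chains were identified in [LK17, LKW21] as the tractability boundary for counting repairs, and our encoding of bipartite graphs is their fact-wise reduction. The grounded semantics of [BB20] is tractable, but the instance it returns need not be a repair.

On bipartite graphs, Pareto-optimal repairs are weakly stable matchings. Deciding whether a given pair occurs in such a matching is known to be NP-complete in the presence of ties [MIIMM02], and our reduction from 3SAT is in that tradition. The new step in the lower bound is that every family satisfying the postulates must agree with weak stability on these instances.

The first clause of P6 is a form of Chernoff's contraction condition from choice theory [Ch54]. The alternative between a family and its mirror resembles Wilson's version of Arrow's theorem, where dropping the Pareto principle admits inverse dictators [Wi72]. Sasaki and Toda [ST92] characterize stable matchings by anonymity and consistency conditions, but they include Pareto optimality among their axioms. The idea in Lemma 4.2, enlarging an instance until a given solution becomes the only one, was used for Nash equilibria in [NPRV96].

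## 6 Conclusions and future work

Once genericity and independence are added to the postulates of [SC05], little freedom remains. Up to reversal, and on instances without duplicates, total and score-based priorities have only one interpretation. Other priorities are confined between two known semantics. For dependencies that are not chains, no admissible semantics avoids co-NP-hardness. The table illustrates the two classifications.

| Attributes | Dependencies | Rigid | Ground quantifier-free queries |
|---|---|---|---|
| $A_1A_2$ | $A_1\to A_2$ | yes | PTIME for some admissible family |
| $A_1A_2A_3$ | $A_1\to A_2$ | no | PTIME for some admissible family |
| $A_1A_2$ | $A_1\to A_2,\ A_2\to A_1$ | yes | co-NP-hard for every admissible family |
| $A_1A_2A_3$ | $A_1\to A_2,\ A_2\to A_3$ | yes | co-NP-hard for every admissible family |
| $A_1A_2A_3$ | $A_1\to A_2,\ A_2\to A_1$ | no | co-NP-hard for every admissible family |

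Three questions remain. The first is to describe all admissible families on instances with duplicates. The second is to find the largest admissible family on hypergraphs for partial priorities, where Theorem 3.12 gives only a lower bound. The third is whether Theorem 4.1(2) survives when categoricity is replaced by uprightness.
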